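# Finite Groundings for Call-Consistent ASP with Functions: Frugality in the Ershov Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe normal answer set program with function symbols has a finite valid grounding exactly if it is *frugal* (all answer sets are finite) and *non-proliferous* (there are finitely many finite answer sets). Gerlach, Carral, and Hecher showed that frugality does not imply non-proliferation and that it is $\Pi^1_1$-complete. We ask what happens when a program has no means of rejecting candidates. For *call-consistent* programs, which have no constraints and no odd cycles through negation between predicates, frugality does imply non-proliferation, and it is Turing-equivalent to the halting problem. Under many-one reductions it is complete for the $\omega^\omega$-c.e. sets of the Ershov hierarchy, and a syntactic depth bound $k$ yields exactly the level $\Sigma^{-1}_{\omega^k}$. Under the weaker promise of hereditary consistency, the implication persists and frugality is $\Sigma^0_2$-complete. Finally, we classify frugality for the programs whose predicate dependencies map into any fixed finite signed graph. The problem is trivial, Turing-equivalent to an explicitly given finite jump, or $\Pi^1_1$-complete.

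## 1 Introduction

Most answer set programming (ASP) systems first replace their input by a finite ground program with the same answer sets. With function symbols, such a *valid grounding* need not exist. Gerlach, Carral, and Hecher [2024] isolate the two obstacles: a program may have an infinite answer set, or infinitely many finite ones. They call it *frugal* if the first obstacle is absent and *non-proliferous* if the second is. Their procedure $\mathsf{GroundNotForbidden}$ yields a finite valid grounding whenever both are absent, given an oracle for the *forbidden* atoms, which occur in no answer set.

They also prove that frugality is $\Pi^1_1$-complete and exhibit a frugal program that is proliferous. Both constructions generate infinite candidates and then reject some of them with constraints. The following example uses the same device.

**Example 1.** Consider two counters that can stop each other.
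$$
\begin{aligned}
&c_1(0). && c_1(s(X)) \leftarrow c_1(X), \neg \mathit{stop}_2(X). && \mathit{stop}_1(X) \leftarrow c_1(X), \neg c_2(s(X)).\\
&c_2(0). && c_2(s(X)) \leftarrow c_2(X), \neg \mathit{stop}_1(X). && \mathit{stop}_2(X) \leftarrow c_2(X), \neg c_1(s(X)).
\end{aligned}
$$
A counter can only end at a value that the other one reaches. Hence there is exactly one finite answer set for each $n$, in which both counters end at $n$ and both $\mathit{stop}$ predicates hold just for $n$. There are infinite answer sets too. Adding $\mathit{end} \leftarrow \mathit{stop}_1(X), \mathit{stop}_2(X)$ and the constraint $\leftarrow \neg \mathit{end}$ removes these and leaves a frugal, proliferous program.

We ask whether rejection is essential. *If a program has neither constraints nor odd cycles through negation, does frugality alone guarantee a finite grounding, and how hard is it to check?* Such programs are called call-consistent. They always have an answer set, but they can still suppress an infinite computation.

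**Example 2.** Take negation-free rules that simulate a machine once $\mathit{start}$ holds and derive $\mathit{done}$ if it halts. Add
$$\mathit{start} \leftarrow \neg \mathit{skip}. \qquad \mathit{skip} \leftarrow \neg \mathit{done}.$$
One answer set is $\{\mathit{skip}\}$. A second one, containing the computation, exists exactly if the machine halts. The program is call-consistent, and it is frugal in both cases.

For call-consistent programs, non-proliferation remains $\Sigma^0_2$-complete and forbiddenness remains $\Pi^1_1$-complete. Nevertheless, we show that the halting oracle decides whether a finite valid grounding exists, and computes one if so.

**Related Work.** Finitely ground programs [Calimeri et al., 2008] and decidable criteria [Greco et al., 2013; Asuncion et al., 2019] provide sufficient conditions for finite groundings. Cenzer et al. [2013] classify index sets that concern the number of answer sets, whereas frugality concerns their size. Call-consistency is a classical guarantee of consistency [Kunen, 1989; Fages, 1994], and the absence of odd cycles is also used to answer queries over finitely recursive programs [Baselice et al., 2009]. Riguzzi and Swift [2014] relate the termination of tabling to finite well-founded models.

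The closest relative of our first theorem is due to Bry and Yahya [2000]: a clause set whose minimal Herbrand models are all finite has finitely many of them. Riguzzi and Swift [2013] use a similar principle for probabilistic programs. Our final compactness step follows the same idea. Example 1 shows that the principle fails for answer sets in general, so the work lies in making compactness applicable.

We also use the extreme answer sets of signed programs [Turner, 1994] and the analysis of stratified programs by Apt and Blair [1990]. Our ordinal counting resembles that of Anderson and Csima [2014] for iterated bounded jumps. We know of no earlier connection between grounding and the transfinite Ershov hierarchy.

**Contributions.** All results concern safe, non-disjunctive programs.

- In Section 3, we show that frugality implies non-proliferation for *hereditarily consistent* programs, which include all call-consistent ones. Under this promise, frugality is $\Sigma^0_2$-complete.
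- In Section 4, we prove our main result. Frugality of call-consistent programs is complete for the $\omega^\omega$-c.e. sets. It is $\Sigma^{-1}_{\omega^k}$-complete if no dependency path meets more than $k$ components that combine positive recursion with negation.
- In Section 5, we readmit constraints and odd cycles. For every finite signed graph, we determine the Turing degree of frugality for the programs whose predicate dependencies map into it.

## 2 Preliminaries

**Programs.** A *program* $P$ is a finite set of normal rules and constraints, possibly with function symbols. A rule $r$ has positive body $B_r^+$ and negated atoms $B_r^-$. Rules are *safe*, meaning that all their variables occur in $B_r^+$. The set of ground instances is $\mathsf{Ground}(P)$, and we apply notions for ground programs to $P$ through it. *Ground programs* may be countably infinite. We identify $n\in\mathbb N$ with $s^n(0)$.

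For a ground program $Q$ and a set $J$ of atoms, $\Gamma_Q(J)$ is the least set that contains the head of every non-constraint $r\in Q$ with $B_r^-\cap J=\emptyset$ whenever it includes $B_r^+$. The operator $\Gamma_Q$ is antitone, and $\Gamma_Q(J)\subseteq J$ if $J$ is a model of $Q$. An *answer set* is a model $I$ with $\Gamma_Q(I)=I$. By safety, enlarging the Herbrand universe does not change the answer sets.

A program has a finite valid grounding iff it is frugal and non-proliferous. Necessity is clear, and sufficiency follows from Theorem 7 and Proposition 5 of Gerlach et al. [2024].

**Dependencies.** The *dependency graph* of a ground program has a positive edge from each atom in $B_r^+$, and a negative edge from each atom in $B_r^-$, to the head of $r$. The *predicate graph* of a program is defined likewise on predicates, with a special vertex $\bot$ as the head of all constraints. A walk is *odd* or *even* according to its number of negative edges, and *positive* if it has none. Every odd closed walk contains an odd cycle. *Components* are strongly connected components.

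A program is *call-consistent* if it has no constraints and its predicate graph has no odd cycle. For atoms, write $b\prec a$ if there are both an odd and an even walk from $b$ to $a$. A constraint-free ground program is *order-consistent* if $\prec$ is well-founded. If $P$ is call-consistent, then $\mathsf{Ground}(P)$ is order-consistent, because an infinite descending chain would repeat a predicate and yield an odd closed walk.

**Proposition 1** ([Fages, 1994]). *Every order-consistent ground program has an answer set.*

A *splitting set* of $Q$ is a set $V$ of atoms that contains all predecessors of its members. The *bottom* $Q_V$ consists of the rules that only mention atoms in $V$. For $I\subseteq V$, the program $Q/I$ consists of the other rules whose literals over $V$ are true in $I$, with these literals deleted.

**Proposition 2** ([Lifschitz and Turner, 1994]). *For a splitting set $V$, a set $J$ is an answer set of $Q$ iff $J\cap V$ is an answer set of $Q_V$ and $J\setminus V$ is an answer set of $Q/(J\cap V)$.*

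**Computing with Finite Sets.** A ground program is *tame* if, for every finite $X$, only finitely many of its rules satisfy $B_r^+\subseteq X$. By safety, $\mathsf{Ground}(P)$ is tame and these rules are computable from $X$.

A *residual* of $P$ is a program $\mathsf{Ground}(P)/I$, where $I$ is finite and $V$ consists of all atoms over a predecessor-closed set of predicates. Residuals and their bottoms over sets of predicates have finite descriptions and are tame in the same effective way. For such a program $Q$ and a finite set $S$, every round of the bottom-up computation of $\Gamma_Q(S)$ is finite and computable. We can therefore

- enumerate $\Gamma_Q(S)$,
- output $\Gamma_Q(S)$ if it is finite, running forever otherwise, and
- decide whether $S$ is an answer set.

**Simulating Machines.** A counter machine for a partial computable function $f$ translates into a program $\mathit{Run}_f$ without negation or constraints. It has one predicate per state, whose arguments hold the input, a step counter, and the registers. It also has an input predicate $\mathit{start}_f$, which occurs in no head, and an output predicate $\mathit{out}_f$. A fact $\mathit{start}_f(\bar n)$ derives a *trace* of atoms whose first arguments are $\bar n$. This trace is finite iff $f(\bar n)$ is defined, and it contains $\mathit{out}_f(\bar n,y)$ iff $f(\bar n)=y$. Different traces do not interact.

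**Recap: The Ershov Hierarchy.** We write ordinals below $\omega^\omega$ in Cantor normal form. An *$\alpha$-guesser* for a set $X$ is an algorithm, not required to halt, that on input $x$ emits *guesses* $(\beta,b)$. Here $b\in\{0,1\}$, and the ordinals $\beta<\alpha$ strictly decrease. We require that $x\in X$ iff some guess is made and the last one has $b=1$.

The class $\Sigma^{-1}_\alpha$ consists of the sets with an $\alpha$-guesser [Ershov, 1968]. We abbreviate $\Sigma^{-1}_{\omega^k}$ by $\mathcal D_k$. A set is *$\omega^\omega$-c.e.* if it has an $\omega^\omega$-guesser that guesses at least once on every input. We have $\Sigma^0_1=\mathcal D_0\subsetneq\mathcal D_1\subsetneq\cdots$, and all these sets are decidable with the halting oracle $\emptyset'$. Completeness refers to many-one reductions. For the standard complete problems used below, see [Rogers, 1967].

## 3 When Frugal Programs Are Non-Proliferous

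We start with a semantic way of saying that a program cannot reject candidates.

**Definition 1.** A ground program is *hereditarily consistent* if every program obtained from it by deleting any rules and body literals has an answer set. A program $P$ is hereditarily consistent if
$$\mathsf{Rel}(P)=\{r\in\mathsf{Ground}(P)\mid B_r^+\subseteq\Gamma_P(\emptyset)\}$$
is.

The programs $P$ and $\mathsf{Rel}(P)$ have the same operator $\Gamma$ and the same answer sets. Deletions preserve order-consistency, so call-consistent programs are hereditarily consistent. The converse fails. Example 1 of Gerlach et al. [2024] has an odd predicate cycle, but the dependency graph of its relevant part is well-founded.

**Theorem 1.** *Every frugal, hereditarily consistent program is non-proliferous, and hence has a finite valid grounding.*

**Theorem 2.** *Frugality of hereditarily consistent programs is $\Sigma^0_2$-complete as a promise problem. That is, it agrees with a $\Sigma^0_2$ property on these programs, and it is $\Sigma^0_2$-hard by a reduction that only produces such programs.*

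Both theorems follow from Lemmas 3 and 4.

### 3.1 Restoring Compactness

A constraint-free ground program is *signed* if its atoms can be divided into two sides such that positive edges stay within a side and negative edges change sides. A strongly connected graph without odd cycles has such a division, given by the parity of the walks from a fixed vertex.

Let $T_R$ be the least fixed point of the monotone operator $\Gamma_R\circ\Gamma_R$, and let $U_R=\Gamma_R(T_R)$. These are the true and the non-false atoms of the well-founded model [Van Gelder, 1993]. The next lemma is known [Turner, 1994], and we include its short proof.

**Lemma 1.** *If $R$ is signed, then every answer set lies between $T_R$ and $U_R$, and $U_R$ is the union of two answer sets. In particular, $R$ is frugal iff $U_R$ is finite.*

*Proof.* An answer set $I$ is a fixed point of $\Gamma_R\circ\Gamma_R$. Hence $T_R\subseteq I$, and $I=\Gamma_R(I)\subseteq U_R$.

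Let $A$ and $B$ be the sides. Then $\Gamma_R(X)\cap A$ depends only on $X\cap B$, and vice versa. Since $\Gamma_R$ swaps $T_R$ and $U_R$, it fixes both $(T_R\cap A)\cup(U_R\cap B)$ and $(U_R\cap A)\cup(T_R\cap B)$. Thus $T_R\subseteq U_R$, and the union of these two answer sets is $U_R$. ∎

We now relax answer sets to a notion that has a propositional axiomatization.

**Definition 2.** A set $J$ is *plausible* for $Q$ if it is a model of $Q$ and $J\subseteq\Gamma_Q(S)$ for every finite $S\subseteq J$.

Answer sets are plausible by antitonicity. Finite plausible sets are answer sets, as the choice $S=J$ shows. If $J$ is plausible for $Q$ and $V$ is a splitting set, then we also have the following.

- **(P1)** The set $J\cap V$ is plausible for $Q_V$. Indeed, $\Gamma_{Q_V}(S)=\Gamma_Q(S)\cap V$ for $S\subseteq V$.
- **(P2)** If $I=J\cap V$ is finite, then $J\setminus V$ is plausible for $Q/I$. Indeed, $I$ is an answer set of $Q_V$ by (P1), so $\Gamma_Q(I\cup S)=I\cup\Gamma_{Q/I}(S)$ for $S$ disjoint from $V$.

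**Lemma 2.** *If $Q$ is tame, frugal, and hereditarily consistent, then every plausible set for $Q$ is finite.*

*Proof.* The program $Q$ has no constraint, since we could delete its entire body. Its dependency graph has no odd cycle either. Otherwise, keep just one rule and one body literal for each edge of the cycle. In an answer set of the result, each atom of the cycle would have the value of the preceding literal, which is impossible.

Every program $Q/I$ arises by deletions and so has an answer set. Proposition 2 and frugality therefore give:

$(\dagger)$ For every splitting set $V$, all answer sets of $Q_V$ are finite.

Suppose that $J$ is plausible and infinite. We claim that, for every splitting set $V$ with $I=J\cap V$ finite, there is a splitting set $W\supseteq V$ such that $J\cap W$ is finite and strictly larger than $I$. All graph notions below refer to the dependency graph of $Q$.

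*Choice of $W$.* Let $H$ be the set of heads of the rules in $Q/I$ with empty positive body. It is finite by tameness. It is non-empty because $\emptyset\ne J\setminus V\subseteq\Gamma_{Q/I}(\emptyset)$ by (P2). Write ${\downarrow}a$ for the least splitting set containing $a$. Choose $h\in H$ such that ${\downarrow}h$ is inclusion-minimal among the sets ${\downarrow}h'$ with $h'\in H$. Let $C$ be the component of $h$, and put
$$W=V\cup{\downarrow}h,\qquad V'=W\setminus C.$$
Since $h\notin V$, the component $C$ is disjoint from $V$. No edge leads from $C$ to ${\downarrow}h\setminus C$, so $V'$ is a splitting set.

If $h'\in H\cap W$, then $h'\in{\downarrow}h$, so minimality gives ${\downarrow}h'={\downarrow}h$ and $h'\in C$. Thus $H\cap V'=\emptyset$. A first atom of $V'$ to enter $\Gamma_{Q/I}(\emptyset)$ would belong to $H$, so there is none. Hence $J\cap V'=I$.

*The set $K=J\cap C$ is finite.* Let $R=Q_W/I$, where we split along $V'$. This is a program over $C$, so it is signed. By (P1), $I$ is an answer set of $Q_{V'}$, so $R$ is frugal by $(\dagger)$ for $W$. By Lemma 1, $U_R$ and $T_R$ are finite.

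By (P1) and (P2), $K$ is plausible for $R$. For every finite $S\subseteq K$ we thus have $K\subseteq\Gamma_R(S)$, and therefore
$$\Gamma_R(\Gamma_R(S))\subseteq\Gamma_R(K)\subseteq K.$$
The finite set $T_R$ is reached from $\emptyset$ by finitely many applications of $\Gamma_R\circ\Gamma_R$, through finite sets. Hence $T_R\subseteq K$, and so $K\subseteq\Gamma_R(T_R)=U_R$.

*The set $K$ is non-empty.* The rule witnessing $h\in H$ gives a rule of $R$ with empty positive body. The empty set violates this rule, while $K$ is a model of $R$. This proves the claim.

Starting from $V_0=\emptyset$, the claim yields splitting sets $V_0\subseteq V_1\subseteq\cdots$ for which the sets $J\cap V_n$ are finite and strictly increasing. By (P1), $J\cap V_n$ is an answer set of $Q_{V_n}$. For $V_\omega=\bigcup_n V_n$ and every $n$, we get
$$\Gamma_{Q_{V_\omega}}(J\cap V_\omega)\cap V_n=\Gamma_{Q_{V_n}}(J\cap V_n)=J\cap V_n.$$
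So $J\cap V_\omega$ is an infinite answer set of $Q_{V_\omega}$, contradicting $(\dagger)$. ∎

For a program $P$, let $\Phi_P$ be the propositional theory that contains the rules of $\mathsf{Ground}(P)$, read as clauses, and the formula $\neg(a\wedge\bigwedge S)$ for every finite $S$ and every atom $a\notin\Gamma_P(S)$. Its models are the plausible sets. A *certificate* for $P$ is a list $I_1,\dots,I_m$ of finite answer sets together with a finite subset of $\Phi_P$ that entails $\bigvee_j\bigwedge I_j$.

**Lemma 3.** *Having a certificate is a $\Sigma^0_2$ property. A certificate lists all answer sets of the program. Every frugal, hereditarily consistent program has a certificate.*

*Proof.* Membership in $\Phi_P$ is $\Pi^0_1$, and the other conditions on a certificate are decidable. This proves the first statement.

An answer set $J$ satisfies $\Phi_P$ and hence includes some $I_j$. Then $J=\Gamma_P(J)\subseteq\Gamma_P(I_j)=I_j$, which proves the second statement.

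Plausible sets lie within $\Gamma_P(\emptyset)$, so $P$ and $\mathsf{Rel}(P)$ have the same ones. If $P$ is frugal and hereditarily consistent, Lemma 2 shows that every model of $\Phi_P$ is a finite answer set. Thus
$$\Phi_P\cup\{\neg\textstyle\bigwedge I\mid I\text{ is a finite answer set of }P\}$$
is unsatisfiable, and propositional compactness yields a certificate. ∎

### 3.2 A Matching Lower Bound

**Lemma 4.** *Frugality is $\Sigma^0_2$-hard for programs $P$ such that $\mathsf{Ground}(P)$ is order-consistent.*

*Proof.* It is $\Sigma^0_2$-hard to decide whether a unary partial computable function $f$ is undefined somewhere. Extend $\mathit{Run}_f$ with the following rules.
$$
\begin{aligned}
&\mathit{idx}(0). \qquad \mathit{idx}(s(X))\leftarrow \mathit{done}(X). \qquad \mathit{done}(X)\leftarrow \mathit{out}_f(X,Y).\\
&\mathit{start}_f(X)\leftarrow \mathit{idx}(X),\neg \mathit{skip}(X). \qquad \mathit{skip}(X)\leftarrow \mathit{idx}(X),\neg \mathit{done}(X).
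\end{aligned}
$$
If $f$ is total, there is an infinite answer set without $\mathit{skip}$ atoms. Otherwise, let $n$ be least with $f(n)$ undefined. No answer set contains $\mathit{done}(n)$, so none contains $\mathit{start}_f(n)$ or $\mathit{idx}(n+1)$. The traces for smaller inputs are finite, so the program is frugal.

Every ground edge preserves the first argument $t$, except for those from $\mathit{done}(t)$ to $\mathit{idx}(s(t))$. Consider a walk between two atoms with first argument $t$, both different from $\mathit{idx}(t)$. It is odd iff exactly one endpoint is $\mathit{skip}(t)$. Hence $b\prec a$ implies that $b$ has a smaller first argument than $a$, or that both have first argument $t$ and $b=\mathit{idx}(t)\ne a$. So $\prec$ is well-founded. ∎

## 4 Checking Frugality of Call-Consistent Programs

The program in Lemma 4 uses Example 2 an unbounded number of times in sequence. This creates an odd predicate cycle through $\mathit{idx}$, $\mathit{skip}$, and $\mathit{done}$. Without such cycles, the complexity drops further, and it depends on the following parameter.

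**Definition 3.** A component of a predicate graph is *mixed* if it contains both a negative edge and a positive cycle. The *depth* of the graph, or of the program, is the largest number of mixed components met by a path.

Stratified programs have depth $0$, and Example 1 has depth $1$.

**Theorem 3.** *For every $k\ge0$, frugality of call-consistent programs of depth at most $k$ is $\Sigma^{-1}_{\omega^k}$-complete. Frugality of all call-consistent programs is complete for the $\omega^\omega$-c.e. sets. In particular, it is Turing-equivalent to the halting problem.*

By Theorem 1, the same holds for the existence of a finite valid grounding. Lemmas 7 and 8 give the two bounds. Both use the following description of the classes $\mathcal D_k$, which is proved in Appendix A.

**Lemma 5.** *Let $k\geq 0$.*

1. *If $Y\in\mathcal D_k$ and $g$ is a partial computable function whose values are finite sets, then $\{x\mid g(x)\text{ is defined and }g(x)\subseteq Y\}\in\mathcal D_k$.*
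2. *A set $X$ is in $\mathcal D_{k+1}$ iff there are $Y\in\mathcal D_k$ and partial computable functions $g,h$ such that*
$$x\in X\iff g(x)\text{ is defined, and }h(x,i)\in Y\text{ for all }i\le g(x)\text{ with }h(x,i)\text{ defined}.\tag{1}$$

*All constructions are effective in $k$ and in the given algorithms.*

### 4.1 An Upper Bound for Frugality

Example 2 shows that $T_R$ cannot be computed even when it is finite. We can, however, recognize its finite supersets.

**Lemma 6.** *For a bottom $R$ of a residual over a set of predicates, and a finite set $S$, the relation $T_R\subseteq S$ is semi-decidable.*

*Proof.* We claim that $T_R\subseteq S$ iff some $S'\subseteq S$ has the following property: every non-constraint $r\in R$ with $B_r^+\subseteq S'$ has its head in $S'$ or satisfies $B_r^-\cap\Gamma_R(S')\neq\emptyset$.

If $T_R\subseteq S$, take $S'=T_R$. Conversely, the property gives $\Gamma_R(\Gamma_R(S'))\subseteq S'$, so $T_R\subseteq S'$ by the Knaster–Tarski theorem. The property concerns a computable finite list of rules, and $\Gamma_R(S')$ can be enumerated. ∎

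**Lemma 7.** *Frugality of call-consistent programs of depth at most $k$ is in $\mathcal D_k$, uniformly in $k$.*

*Proof.* We prove this for all residuals $Q$ of call-consistent programs. The graph of $Q$ is the predicate graph restricted to the predicates that have not been split off, and depth refers to this graph. We construct guessers by effective induction on the number of its components. With no components, $Q$ is empty and frugal.

Otherwise, let $R$ be the bottom of $Q$ over a non-empty union of source components, chosen below. Then $R$ is signed. Every answer set of $R$ extends to one of $Q$ by Propositions 1 and 2. Hence $Q$ is frugal iff $R$ is frugal and $Q/I$ is frugal for every answer set $I$ of $R$.

Call a finite set $S$ *good* if $\Gamma_R(S)$ is finite and $Q/I$ is frugal for every answer set $I$ of $R$ with $I\subseteq\Gamma_R(S)$. If $\Gamma_R(S)$ is finite, we can compute the list of these programs $Q/I$, which are residuals with fewer components. By induction and Lemma 5(1), being good is in $\mathcal D_j$ whenever the remaining graph has depth at most $j$.

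*Case 1: some source component is not mixed.* Let $R$ be the bottom over this component. If the component has no negative edge, then $\Gamma_R(\emptyset)$ is the only answer set of $R$. If it has no positive cycle, then $\Gamma_R(\emptyset)$ is reached in finitely many rounds and is finite. In either situation, $R$ is frugal iff $\Gamma_R(\emptyset)$ is finite, and all answer sets lie within $\Gamma_R(\emptyset)$. So $Q$ is frugal iff $\emptyset$ is good, which is a $\mathcal D_k$ condition.

*Case 2: all source components are mixed.* Let $R$ be the bottom over all of them. Every path in the remaining graph extends backwards to a source component, so that graph has depth at most $k-1$. Using Lemma 6 and dovetailing, search for a finite set $F\supseteq T_R$. We claim that
$$Q\text{ is frugal}\iff\text{the search succeeds and every }S\text{ with }T_R\subseteq S\subseteq F\text{ is good}.$$

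If $Q$ is frugal, then $U_R$ and $T_R$ are finite by Lemma 1, so the search succeeds. For $S\supseteq T_R$, the set $\Gamma_R(S)\subseteq U_R$ is finite, and hence $S$ is good. Conversely, if $S=T_R$ is good, then $U_R$ is finite. It includes every answer set $I$ of $R$, so every such $I$ is finite and every $Q/I$ is frugal.

The claim has the form (1). The function $g$ performs the search and numbers the subsets of $F$ as $S_0,\dots,S_{g(Q)}$. The function $h(Q,i)$ returns $(Q,S_i)$ once $T_R\subseteq S_i$ has been verified. Being good is in $\mathcal D_{k-1}$, so Lemma 5(2) applies. ∎

### 4.2 A Lower Bound for Frugality

Each use of (1) can be implemented with one layer of parallel copies of Example 2. For $N\subseteq\mathbb N$, let $\mathit{in}(N)=\{\mathit{in}(n)\mid n\in N\}$.

**Lemma 8.** *From $k$ and an $\omega^k$-guesser for $X\subseteq\mathbb N$, one can compute a call-consistent program $P_X$ of depth at most $k$, with a unary predicate $\mathit{in}$ that occurs in no head, such that for every finite $N$,*
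$$P_X\cup\mathit{in}(N)\text{ is frugal}\iff N\subseteq X.$$

*Proof.* For $k=0$, the set $X$ is the domain of a partial computable function $f$. Take $\mathit{Run}_f$ with $\mathit{start}_f(A)\leftarrow\mathit{in}(A)$.

For $X\in\mathcal D_{k+1}$, take $g$, $h$, and $Y$ as in (1). Rename the predicates of $P_Y$ apart, and call its input predicate $\mathit{in}'$. Let $L$ consist of $\mathit{Run}_g$, $\mathit{Run}_h$, and
$$
\begin{aligned}
\mathit{start}_g(A)&\leftarrow \mathit{in}(A). & \mathit{start}_h(A,B)&\leftarrow \mathit{idx}(A,B),\neg \mathit{skip}(A,B).\\
\mathit{idx}(A,B)&\leftarrow \mathit{out}_g(A,B). & \mathit{done}(A,B)&\leftarrow \mathit{out}_h(A,B,Z).\\
\mathit{idx}(A,B)&\leftarrow \mathit{idx}(A,s(B)). & \mathit{skip}(A,B)&\leftarrow \mathit{idx}(A,B),\neg \mathit{done}(A,B).
\end{aligned}
$$
Let $P_X$ consist of $L$, $P_Y$, and $\mathit{in}'(Z)\leftarrow\mathit{out}_h(A,B,Z)$.

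Since $\mathit{idx}$ is not reachable from $\mathit{skip}$, a cycle in $L$ uses both negative edges or neither. Only the component of $\mathit{skip}$ can be mixed in $L$, and no edge leads from $P_Y$ back to $L$. So $P_X$ is call-consistent and has depth at most $k+1$.

Suppose that $g(x)$ is undefined for some $x\in N$, so that $N\not\subseteq X$. Every answer set then contains an infinite trace. An answer set exists by Proposition 1, so the program is not frugal.

Now suppose that $g$ is defined on $N$. The part of $L\cup\mathit{in}(N)$ up to $\mathit{idx}$ has a unique, finite answer set. It contains $\mathit{idx}(x,i)$ exactly for $x\in N$ and $i\le g(x)$. The remaining rules act independently on these pairs, and each pair has at most two options.

- If $\mathit{skip}(x,i)$ is true, no trace is derived and $\mathit{done}(x,i)$ is false. This justifies $\mathit{skip}(x,i)$, so the option is always available.
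- If $\mathit{skip}(x,i)$ is false, the trace for $(x,i)$ is derived and $\mathit{done}(x,i)$ must be true. This option is available iff $h(x,i)$ is defined, and then the trace is finite.

Thus every answer set $I$ of $L\cup\mathit{in}(N)$ is finite. It passes to $\mathit{in}'$ the set $N_I$ of values $h(x,i)$ of the pairs that are not skipped. Some $I$ passes all defined values. By Proposition 2 and induction, $P_X\cup\mathit{in}(N)$ is frugal iff $N_I\subseteq Y$ for all $I$. By (1), this holds iff $N\subseteq X$. ∎

*Proof of Theorem 3.* For fixed $k$, use Lemma 7 and the reduction $x\mapsto P_X\cup\{\mathit{in}(x)\}$.

For unrestricted depth, compute the depth $k$ of the input, guess $(\omega^k,0)$, and continue with the guesser of Lemma 7. Inputs that are not call-consistent receive the single guess $(0,0)$. So the problem is $\omega^\omega$-c.e.

Conversely, let $X$ be $\omega^\omega$-c.e. Let $X_k$ consist of the members of $X$ whose first guess has an ordinal below $\omega^k$. Then $X_k\in\mathcal D_k$ uniformly in $k$. Given $x$, wait for its first guess, choose $k$ such that the ordinal is below $\omega^k$, and output $P_{X_k}\cup\{\mathit{in}(x)\}$. ∎

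### 4.3 Consequences for Grounding

**Corollary 1.** *There is an algorithm with oracle $\emptyset'$ that, given a call-consistent program $P$, either outputs the finite program $\mathsf{GroundNotForbidden}(P)$ or correctly reports that $P$ has no finite valid grounding.*

*Proof.* Decide frugality by Theorem 3. If $P$ is frugal, search for a certificate. By Lemma 3, the forbidden atoms are those outside the listed answer sets, so $\mathsf{GroundNotForbidden}$ can be executed. ∎

Frugal programs of depth $0$ can be grounded without the oracle, since Case 1 of Lemma 7 recursively lists their answer sets. The next proposition shows that this ends at depth $1$, and that the other two notions of Gerlach et al. do not become easier. Its third item is a variant of the known hardness of the well-founded semantics [Schlipf, 1995].

**Proposition 3.** *For call-consistent programs of depth at most $1$:*

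1. *no algorithm computes a finite valid grounding for all frugal programs;*
2. *non-proliferation is $\Sigma^0_2$-complete;*
3. *forbiddenness is $\Pi^1_1$-complete.*

*Proof.* For the first item, counting the answer sets of a finite valid grounding of Example 2 would decide whether the machine halts.

For the second, extend the six rules of Example 1 with $\mathit{Run}_f$ and $\mathit{start}_f(X)\leftarrow\mathit{stop}_1(X)$. The finite answer sets correspond to the elements of the domain of $f$, and finiteness of this domain is $\Sigma^0_2$-hard. Membership is Theorem 2 of Gerlach et al. [2024].

For the third, membership holds because being an answer set is arithmetical. For hardness, take a computable tree with nodes coded by numbers. Define its child relation and $\mathit{num}=\mathbb N$ by negation-free rules, and add
$$p(X)\leftarrow \mathit{child}(X,Y),\neg q(Y).\qquad q(X)\leftarrow \mathit{num}(X),\neg p(X).$$
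The extensions of $p$ in answer sets are exactly the solutions of
$$Z=\{x\mid x\text{ has a child in }Z\}.\tag{2}$$
The nodes on infinite paths form a solution, and every member of a solution starts an infinite path. So $p(\mathit{root})$ is forbidden iff the tree is well-founded, which is $\Pi^1_1$-hard. ∎

## 5 Programs with Constraints and Odd Cycles

Adding the single constraint $\leftarrow\neg p(\mathit{root})$ to the last program makes it frugal iff the tree is well-founded. We now determine exactly which arrangements of dependencies permit this return to $\Pi^1_1$.

**Definition 4.** A *pattern* is a finite directed graph $G$ with positive and negative edges and a vertex $\bot$ without outgoing edges. A program is *over $G$* if its predicate graph has a sign-preserving homomorphism to $G$ that sends $\bot$, and nothing else, to $\bot$. A vertex of $G$ is

- *unbounded* if a positive walk leads to it from a positive cycle, and *bounded* otherwise;
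- *critical* if a walk leads from it to $\bot$ or to an odd cycle.

Walks may be empty. The *rank* of $G$ is the supremum of the number of negative edges on walks whose vertices are all unbounded and critical. It is $0$ if there are no such vertices.

The rank is infinite exactly if some cycle of unbounded, critical vertices has a negative edge.

**Theorem 4.** *Let $G$ be a pattern. If $G$ has no positive cycle, every program over $G$ is frugal. Otherwise, frugality of programs over $G$ is*

1. *Turing-equivalent to $\emptyset^{(n+1)}$ if $G$ has finite rank $n$, and*
2. *$\Pi^1_1$-complete if $G$ has infinite rank.*

*The same classification holds for the existence of a finite valid grounding. If the rank is finite, every frugal program over $G$ is non-proliferous.*

Appendix B contains the proof. At finite rank, the critical part of a program becomes stratified once finitely many atoms are fixed. The rest is call-consistent and is handled by Theorems 1 and 3. At infinite rank, the tree program of Proposition 3 can be laid out along a closed walk of $G$.

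## 6 Conclusion

For call-consistent programs, a finite valid grounding exists exactly if there is no infinite answer set. The halting oracle decides this, although it decides neither non-proliferation nor forbiddenness for these programs. Each additional layer of mixed components multiplies the ordinal bound on revised guesses by $\omega$. Among fixed dependency patterns, $\Pi^1_1$-hardness requires a cycle through negation that consists of unbounded vertices and reaches a constraint or an odd cycle.

**Open Directions.** We have not treated disjunctive programs, where Lemma 1 would need a replacement. Theorem 4 determines Turing degrees at finite rank and leaves the many-one degrees of individual patterns open. On the practical side, Proposition 3 rules out a grounder that terminates on all frugal programs of depth $1$. The proof of Lemma 7 suggests studying grounders that may revise their output finitely often.

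## A Proofs for Section 4

### A.1 Proof of Lemma 5

The *natural sum* of ordinals adds their Cantor normal forms coefficientwise. It is strictly monotone in each argument, and the ordinals below $\omega^k$ are closed under it. To *combine* finitely many guesses, take the natural sum of their ordinals and the conjunction of their bits. The empty combination is $(0,1)$.

*Item 1.* Wait for $g(x)$ and run the guesser for $Y$ on all its members. Once every run has made a guess, emit the combination of their latest guesses. Emit it again after each further guess. If $g(x)$ is undefined or some run never guesses, nothing is emitted, which correctly rejects $x$.

*Item 2, from (1) to a guesser.* Wait for $g(x)$. Assign to each $i\le g(x)$ the pair $(\omega^k+1,1)$. Replace it by $(\omega^k,0)$ when $h(x,i)$ converges, and afterwards by each guess that the guesser for $Y$ makes on $h(x,i)$. Emit the combination initially and after every replacement. The emitted ordinals decrease and lie below $\omega^{k+1}$. The final bit for $i$ is $1$ iff $h(x,i)$ is undefined or in $Y$, as required.

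*Item 2, from a guesser to (1).* Write each emitted ordinal as $\omega^k\cdot i+\beta$ with $\beta<\omega^k$, and call $i$ its *block*. Let $g(x)$ be the block of the first guess on $x$. Let $h(x,i)=\langle x,i\rangle$ if some guess on $x$ lies in block $i$, and leave it undefined otherwise. Let $Y$ contain $\langle x,i\rangle$ iff some guess on $x$ lies in a block below $i$, or there is a guess in block $i$ and the last such guess has bit $1$.

Every visited block except the last satisfies this condition. The last one does iff $x\in X$, so (1) holds.

If $k=0$, each block contains at most one guess, so $Y$ is semi-decidable. If $k\ge1$, a guesser for $Y$ on $\langle x,i\rangle$ turns each guess $(\omega^k\cdot i+\beta,b)$ into $(1+\beta,b)$. It emits $(0,1)$ when a lower block is first reached. Since $\beta\mapsto1+\beta$ is strictly increasing and $0<1+\beta<\omega^k$, we get $Y\in\mathcal D_k$. ∎

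## B Proofs for Section 5

If $G$ has no positive cycle, then $\Gamma_P(\emptyset)$ is finite for every $P$ over $G$, so $P$ is frugal and non-proliferous. For arbitrary programs, both problems of Theorem 4 are in $\Pi^1_1$ by Theorems 2 and 3 of Gerlach et al. [2024]. The remaining statements follow from Lemmas 9 and 10.

### B.1 The Upper Bound at Finite Rank

**Lemma 9.** *If $G$ has finite rank $n$, then frugality of programs over $G$ is decidable with oracle $\emptyset^{(n+1)}$ and implies non-proliferation.*

*Proof.* Given $P$, compute a homomorphism to $G$ and classify predicates by their images. Let $K$ consist of the constraints of $P$ and its rules with critical head. This is the bottom of $P$ over the critical predicates. We first find the answer sets of $K$.

Positive predecessors of bounded vertices are bounded, and no positive cycle contains a bounded vertex. Hence the set $F$ of atoms in $\Gamma_K(\emptyset)$ with bounded predicates is finite and computable. For $S\subseteq F$, let $K^S$ consist of the facts $S$ and the non-constraints of $K$ with unbounded head.

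Define the *level* of an unbounded critical predicate as the largest number of negative edges on a walk of unbounded critical vertices that ends in its image. Levels are at most $n$. They do not decrease along edges, and they increase along negative edges. So $K^S$ is stratified and has a unique answer set $I_S$. Literals over bounded predicates are decided by $S$, and each level is enumerable relative to the lower ones. The part of $I_S$ at level $j$ is thus $\Sigma^0_{j+1}$, uniformly in $P$ and $S$.

Bounded atoms are derived from bounded atoms only. Hence, for any $I$, we have $\Gamma_K(I)=\Gamma_{K^S}(I)$, where $S\subseteq F$ is the bounded part of $\Gamma_K(I)$. It follows that the answer sets of $K$ are exactly the sets $I_S$ such that

1. the bounded part of $\Gamma_K(I_S)$ is $S$, and
2. $I_S$ satisfies the constraints.

The first condition involves only the finitely many ground rules with positive body in $F$, so finitely many queries to $I_S$ decide it. If $\bot$ is bounded, the same applies to the second condition. If $\bot$ is unbounded, every unbounded predicate that is negated in a constraint has level below $n$. Violating a constraint is then a $\Sigma^0_{n+1}$ condition. So $\emptyset^{(n+1)}$ determines which $I_S$ are answer sets.

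Moreover, $I_S$ is finite iff $K^S$ has a finite answer set. This is semi-decidable, and the search returns $I_S$ if it succeeds.

The program $P\setminus K$ is call-consistent. Indeed, its cycles contain only non-critical predicates, whereas an odd cycle would map to an odd closed walk, whose vertices are critical. Every answer set of $K$ therefore extends to one of $P$. Hence $P$ is frugal iff each of the finitely many answer sets $I$ of $K$ is finite and the call-consistent program $(P\setminus K)\cup I$ is frugal.

By Theorem 3, the oracle decides this condition. When it holds, Theorem 1 shows that each $I$ has finitely many extensions, so $P$ is non-proliferous. ∎

### B.2 The Lower Bounds

We use two constructions over a pattern $G$.

*Positive relations.* A program without negation or constraints can be placed on any positive cycle. Put all its predicates on one vertex, and pass each body atom around the cycle through fresh copy predicates. Further copies carry a predicate along any positive walk that avoids $\bot$. Copying preserves finiteness and infinity of the least model.

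Every computably enumerable relation on $\mathbb N$ is thus available at every unbounded vertex other than $\bot$. Every unbounded vertex has an unbounded positive predecessor. So a rule whose head lies at an unbounded vertex, including $\bot$, may use any such relation in its positive body.

*Tests.* For every critical vertex $v\ne\bot$, there is a truth value $b_v$ with the following property. Given a ground atom $q$ placed at $v$, we can add finitely many ground rules over $G$ that eliminate exactly the answer sets in which $q$ has value $b_v$. The other answer sets extend uniquely.

To see this, fix a non-empty walk from $v$ to $\bot$ or to an odd cycle. Pass $q$ along all but the last edge, using fresh nullary predicates and rules $a'\leftarrow a$ or $a'\leftarrow\neg a$ according to the sign. Let $\ell$ be the body literal corresponding to the last edge. Let $b_v$ be the value of $q$ that makes $\ell$ true.

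If the walk ends in $\bot$, add $\leftarrow\ell$. Otherwise, place fresh nullary predicates and rules of the same two forms around the odd cycle. Add $\ell$ to the body of the rule whose head lies at the end of the walk. These rules have no answer set if $\ell$ is true, and exactly one if $\ell$ is false.

**Lemma 10.** *Let $G$ have a positive cycle. If its rank $n$ is finite, then $\emptyset^{(n+1)}$ is Turing-reducible to both problems of Theorem 4. If its rank is infinite, both are $\Pi^1_1$-hard.*

*Proof. Rank $0$.* Place $\mathit{Run}_f\cup\{\mathit{start}_f(0)\}$ on a positive cycle. Its only answer set is finite iff $f(0)$ is defined.

In the other two cases, our programs derive an infinite relation unconditionally. For such programs, frugality and the existence of a finite valid grounding are both equivalent to inconsistency. We write $\mathit{num}$ for the full relation on $\mathbb N$ of the required arity.

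*Finite rank $n\ge1$.* Fix a walk $v_0,\dots,v_m$ of unbounded critical vertices that has $n$ negative edges and ends with a negative edge. Write a given $\Sigma^0_{n+1}$ sentence as
$$\varphi=\exists y_1\neg\,\exists y_2\neg\cdots\exists y_n\neg\, E(y_1,\dots,y_n)$$
with $E$ computably enumerable. Place $E$ at $v_0$ and follow the walk with fresh predicates. On a positive edge, copy the current relation. On a negative edge, use
$$p'(\bar X)\leftarrow \mathit{num}(\bar X,Y),\neg p(\bar X,Y).$$
The last predicate is nullary and holds iff $\varphi$ is true. If $v_m=\bot$, turn its rule into a constraint. Otherwise, attach a test to it. The program is inconsistent iff $\varphi$ has a certain truth value that does not depend on $\varphi$. This gives the reduction.

*Infinite rank.* Some cycle of unbounded critical vertices has a negative edge. Traversing it twice gives a closed walk $v_0,\dots,v_m=v_0$ with an even, non-zero number of negative edges. Mark its last negative edge if $b_{v_0}$ is false, and its second-to-last negative edge otherwise.

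Given a computable tree, place distinct unary predicates $p_0,\dots,p_{m-1}$ along the walk, and let $p_m=p_0$. For the edge from $v_j$ to $v_{j+1}$, add
$$
\begin{aligned}
p_{j+1}(X)&\leftarrow p_j(X) &&\text{if it is positive,}\\
p_{j+1}(X)&\leftarrow \mathit{num}(X),\neg p_j(X) &&\text{if it is negative and unmarked,}\\
p_{j+1}(X)&\leftarrow \mathit{child}(X,Y),\neg p_j(Y) &&\text{if it is marked.}
\end{aligned}
$$
There is no positive recursion among the $p_j$, so the answer sets correspond to the solutions of these rules read as definitions. Let $Z$ be the extension at the target of the marked edge. The number of unmarked negative edges is odd, so the extension at its source is $\mathbb N\setminus Z$. The answer sets therefore correspond to the solutions $Z$ of (2).

By the choice of the marked edge, $p_0$ has extension $Z$ if $b_{v_0}$ is false, and $\mathbb N\setminus Z$ otherwise. A test on $p_0(\mathit{root})$ thus eliminates exactly the solutions that omit the root. The resulting program over $G$ is inconsistent iff the tree is well-founded. ∎
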